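# The Price of Avoiding Consensus in Coded Computing with Distributed Encoding

Claude

*Autonomous unpublished manuscript*

## I. Abstract

In the Vers system of Abadi Khooshemehr and Maddah-Ali, $K$ data owners send their data to $N$ workers, and each worker evaluates a polynomial $f$ of degree $d$ on one linear combination of the data. Up to $\beta$ adversarial owners send different versions to different workers. If the workers could reach consensus on the data, Lagrange coding would tolerate $s$ stragglers with $O(s+dK)$ workers. We ask whether this efficiency is possible without consensus.

We let the workers run any deterministic asynchronous protocol before encoding, choose their coefficients adaptively, and return tags of any length. One scheme must serve every $f$ of degree at most $d$. For $1\le\beta\le K/2$, $s\ge\max\{\beta,d\}$, and data of dimension at least $(\beta+1)K$, we prove that
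$$N=\Omega\Big(s+dK+\min\big\{\sqrt{\beta sdK},\ d^2K\big\}\Big),$$
even if each adversary uses only two versions. When $\beta^2\le dK$, explicit schemes over large fields attain this order against any number of versions.

The converse is a reduction: a scheme with $N\le d^2K/800$ workers solves $O(N^2/(sdK))$-set agreement on $\beta+1$ values despite $\lfloor s/3\rfloor$ crashes. In the other direction, $\ell$-set agreement yields a scheme with $O(s+dK+\sqrt{\ell sdK})$ workers. In this range, the redundancy of coded computing is therefore determined by how much agreement the network can provide.

## II. Introduction

Lagrange coded computing [2] evaluates a polynomial of degree $d$ on $K$ inputs, despite $s$ stragglers, with $d(K-1)+s+1$ workers. Replication needs $K(s+1)$ workers. This gain relies on all workers encoding the same inputs, which a single master guarantees for free. In sharded blockchains [3] and other systems with many data owners, an adversarial owner can send different inputs to different workers [4]. There are two natural responses.

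- The workers can first reach consensus on the inputs, as in the coded state machine of [6]. However, deterministic consensus is impossible in an asynchronous network with one crash [10].
- The workers can compute on inconsistent inputs and leave the discrepancies to the decoder. This is the approach of [5] for storage and of Vers [1] for computation.

Vers is motivated by the observation that computing correctly for the honest owners need not involve consensus. Its scheme uses no communication among workers. It decodes from $v^\beta d(K-1)+1$ results when each of $\beta$ adversaries uses $v$ versions. The same paper suggests reliable broadcast among the workers as an alternative. This leaves open whether some combination of communication, encoding and tags can retain the efficiency of Lagrange coding without solving consensus.

Earlier lower bounds do not address this question. The bounds in [2] and the locality model of [7] concern one honest encoder. The converses in [1], [4], [5] concern nodes that do not communicate before encoding, and we do not use them. The closest results in spirit are [8], [9], which show that asynchrony limits the benefit of erasure codes in shared memory emulation. They concern storage under concurrent writes.

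In this paper, we answer the question for deterministic protocols with linear encoding that treat $f$ as a black box. The answer is negative: on data of high enough dimension, the overhead relative to Lagrange coding grows without bound as $\beta$ and $d$ grow. For example, let $\beta\le K/2$ and $\beta^2\le dK$, and let $K$ and the field be large. Tolerating a fixed fraction $\delta\le1/5$ of stragglers then takes
$$\Theta\big(dK\min\{\beta,d\}\big)$$
workers in an asynchronous network, against $\Theta(dK)$ with consensus.

The proof connects coded computing to *set agreement* [11], the relaxation of consensus in which a bounded number of different decisions is allowed. Our main lemma says that every sufficiently efficient collection of coded inputs contains a *rigid* part, on which each linear form is either identically zero or often nonzero. The lemma holds in every dimension and over every field. The workers can read a decision off the rigid part, and each additional decision costs many workers. The impossibility of set agreement [12]–[14] then gives the converse.

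Section III defines the model, and Section IV discusses applications. Section V states the results. Section VI collects tools from distributed computing, and Section VII proves the main lemma. Section VIII contains the converse and achievability proofs.

## III. Problem formulation

We write $[m]=\{1,\dots,m\}$. Let $\mathbb U,\mathbb V$ be nonzero finite-dimensional vector spaces over a finite field $\mathbb F$. Throughout,
$$1\le\beta\le K/2,\qquad v\ge2,\qquad d\ge1,\qquad 1\le s<N,\qquad b:=\min\{\beta,s\}.$$

Worker $n\in[N]$ starts with messages $X_{1,n},\dots,X_{K,n}\in\mathbb U$, one from each data owner. These inputs are *admissible* if there is a set $\mathcal A\subseteq[K]$ of at most $\beta$ adversarial owners with two properties. Each owner in $\mathcal A$ uses at most $v$ different messages. Each honest owner $k\in\mathcal H=[K]\setminus\mathcal A$ gives the same message $X_k$ to all workers.

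Unlike in [1], the workers can talk to each other. The network is asynchronous, so every message is delivered after an arbitrary finite delay. A worker may *crash*, that is, stop forever, but it never lies.

**Algorithm 1: The workflow**

1. Owner $k$ gives $X_{k,n}$ to worker $n$.
2. The workers exchange messages according to a deterministic protocol.
3. At some point, worker $n$ fixes a vector $W_n$ in the linear span of $\{X_{k,n'}:k\in[K],\,n'\in[N]\}$. The choice may depend on everything it has seen. It may continue to help other workers afterwards.
4. Worker $n$ sends $f(W_n)$ and a tag to the owners.
5. An honest owner $k$ computes $f(X_k)$ from the results and tags of any $N-s$ workers.

**Definition 1 (scheme).** A *scheme* consists of a protocol, tags and decoders, none of which depends on $f$. For every admissible input and every execution with at most $s$ crashes, it satisfies the following.

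- Every worker that does not crash fixes its vector.
- Let $\mathcal T$ be any set of at least $N-s$ workers that have fixed their vectors. For every $k\in\mathcal H$ and every polynomial map $f:\mathbb U\to\mathbb V$ of degree at most $d$, the decoder obtains $f(X_k)$ from the results and tags of $\mathcal T$.

The *fundamental limit* $N^*$ is the least $N$ for which a scheme exists. The number $N-s$ corresponds to the threshold $t$ of [1].

**Remark 1.** Some restriction on the use of $f$ is unavoidable, since an owner knows $X_k$ and could evaluate $f$ itself. We follow [7] and require one scheme for the whole class of polynomials. The schemes of [1], [2] also use $f$ only through its degree and its evaluations.

## IV. Applications

In coded sharding [3], the owners are shard representatives, their data are blocks, and $f$ verifies a block. With agreed blocks, $N$ nodes can serve $\Theta(N/d)$ shards while tolerating a fixed fraction of faulty nodes.

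Now suppose that $\beta$ representatives may equivocate. Corollary 1 below shows that a deterministic asynchronous design within our model serves only $O(N/(d\min\{\beta,d\}))$ shards, once the number of shards exceeds a constant. Only crashes are used in the proof, so the bound also applies when nodes are Byzantine.

The model includes designs that first disseminate blocks by reliable broadcast, as suggested in [1, Remark 2]. Their difficulty is that a node cannot tell whether the broadcast of a faulty owner will ever complete.

## V. Main result

All implied constants are absolute unless stated otherwise.

**Theorem 1.** Let $s\ge d$.

(a) If $\dim\mathbb U\ge(\beta+1)K$, then every scheme satisfies
$$N\ \ge\ \max\left\{s,\ \frac{dK}{6},\ \min\Big\{\frac{\sqrt{bsdK}}{22},\ \frac{d^2K}{800}\Big\}\right\}.$$

(b) There is a scheme with
$$N=O\Big(s+dK+\min\big\{\sqrt{bsdK},\ d^2K+db^2\big\}\Big)$$
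that works for every $v$ and over every field with at least $N$ elements.

Under both sets of assumptions, if $b^2\le dK$ or $bs\le d^3K$, then
$$N^*=\Theta\Big(s+dK+\min\big\{\sqrt{bsdK},\ d^2K\big\}\Big).$$

For $s=dK$, the price of avoiding consensus in this range is thus a factor $\Theta(\min\{\sqrt\beta,d\})$. The square root comes from the following two-way reduction. Set agreement is defined in Section VI.

**Theorem 2.** Let $s\ge d$.

(a) Suppose that $\dim\mathbb U\ge(\beta+1)K$ and $N\le d^2K/800$. With one call to a scheme, the workers can solve $\lfloor150N^2/(sdK)\rfloor$-set agreement on $\beta+1$ values despite $\lfloor s/3\rfloor$ crashes. This also holds if the scheme itself uses an agreement oracle.

(b) Let $1\le\ell\le\beta+1$. Given one call to $\ell$-set agreement on $\beta+1$ values that tolerates $s$ crashes, there is a scheme with $N=O(s+dK+\sqrt{\ell sdK})$ over every field with at least $N$ elements.

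**Corollary 1 (a fixed fraction of stragglers).** Fix $0<\delta\le1/5$, and let $K\ge6/\delta$ and $\dim\mathbb U\ge(\beta+1)K$. Every scheme with $s\ge\delta N$ has $N=\Omega_\delta(dK\min\{\beta,d\})$. If $\beta^2\le dK$ and $\mathbb F$ is large enough, this order is achievable.

**Corollary 2 (synchronous networks).** Suppose that the protocol of a scheme runs in $R$ synchronous rounds. Under the assumptions of Theorem 2(a), if $150N^2\le\beta sdK$, then
$$R\ \ge\ \frac{s^2dK}{450N^2}-O(\log N).$$

In particular, if $s$ and $N$ are both $\Theta(dK)$, and $\beta$ and $d$ exceed suitable constants, then $\Omega(s)$ rounds are needed. This is the order needed for consensus itself.

The encoder of [1] pays more, already at degree two. Let $\omega_1,\dots,\omega_K,\alpha_1,\dots,\alpha_N\in\mathbb F$ be distinct, and let $L_k$ be the Lagrange basis polynomials for $\omega_1,\dots,\omega_K$. A *Lagrange scheme* is one in which $W_n=\sum_kL_k(\alpha_n)\hat X_{k,n}$. Here the protocol may choose $\hat X_{k,n}$ freely in the span of the messages of owner $k$, subject to $\hat X_{k,n}=X_k$ for $k\in\mathcal H$.

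**Theorem 3.** Let $d\ge2$, $K\ge3$ and $\dim\mathbb U\ge(\beta+1)K$. Every Lagrange scheme satisfies
$$N\ge\big(\min\{\beta,\lfloor s/3\rfloor\}+1\big)\big((d-1)(K-\beta-1)+1\big).$$
Over a large enough field, the least number of workers in a Lagrange scheme is $\Theta(s+bdK)$.

**Remark 2.** The constants are not optimized, and Theorem 1 separates the two settings only when $\beta$ and $d$ are both large. We do not determine $N^*$ when both $b^2>dK$ and $bs>d^3K$. The lower bounds do not apply to randomized protocols, which can solve consensus [26].

## VI. Agreement tools

In this section, at most $\varphi$ workers crash, and $N>3\varphi$.

**Definition 2 (set agreement).** In *$\ell$-set agreement*, each worker proposes a value from a known finite set. Every worker that does not crash must decide on a proposed value. At most $\ell$ different values may be decided.

We use three published results.

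**Fact 1** ([12]–[14]). If $1\le\ell\le\varphi$ and there are at least $\ell+1$ possible values, then no deterministic asynchronous protocol solves $\ell$-set agreement.

**Fact 2** ([15]). If $N\ge\varphi+\ell+1$ and there are at least $\ell+1$ possible values, then deterministic synchronous $\ell$-set agreement needs $\lfloor\varphi/\ell\rfloor+1$ rounds.

**Fact 3** (lattice agreement, [16]–[18]). Suppose that each worker proposes a subset of a finite set. There is a deterministic asynchronous protocol in which each worker that does not crash outputs a set. This set contains its own proposal and is contained in the union of all proposals. Any two outputs are comparable under inclusion. In a synchronous network, $O(\log N)$ rounds suffice.

We apply Fact 3 as follows. Every worker broadcasts a value together with its index, waits for $N-\varphi$ such pairs, and proposes the set it received. We call this a *nested collection*. Worker $n$ obtains the values of a set $\mathcal S_n$ of at least $N-\varphi$ workers, and the sets $\mathcal S_n$ form a chain.

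We also need the crash version of approximate agreement [19].

**Lemma 1.** Suppose that each worker starts with a probability vector. In $O(\log(2/\epsilon))$ rounds, the workers can obtain convex combinations of the initial vectors that are pairwise within $\epsilon$ in the $1$-norm.

*Proof.* In each round, a worker broadcasts its vector and replaces it by the mean of the first $N-\varphi$ vectors it receives for that round. Two such collections differ by at most $\varphi$ replacements. The diameter is therefore multiplied by at most $\varphi/(N-\varphi)\le1/2$. ∎

## VII. Analysis of the coded vectors

This section studies the vectors $W_n$ of a single execution. Let $\mathcal P_j$ be the space of scalar polynomials on $\mathbb U$ of total degree at most $j$.

**Definition 3 (closure).** For a set $\mathcal T$ of workers, $\mathrm{cl}_j(\mathcal T)$ is the set of common zeros of all $P\in\mathcal P_j$ that vanish at every $W_n$, $n\in\mathcal T$.

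By linear duality, $e\in\mathrm{cl}_j(\mathcal T)$ if and only if there are scalars $\mu_n$ such that
$$P(e)=\sum_{n\in\mathcal T}\mu_nP(W_n)\qquad\text{for all }P\in\mathcal P_j.\tag{1}$$
Every set $\mathcal T$ as in Definition 1 satisfies
$$X_k\in\mathrm{cl}_d(\mathcal T)\qquad\text{for all }k\in\mathcal H.\tag{2}$$
Otherwise, some $f$ with $f(X_k)\ne0$ would produce the same results and tags on $\mathcal T$ as the zero polynomial.

To show that a point lies outside a closure, we use products of linear forms. The following lemma supplies them. It is proved in Appendix A.

**Lemma 2.** Let $E\subseteq\mathbb U$ consist of $\kappa\ge1$ linearly independent vectors, and let $m\ge1$ be an integer. Let $Q_1,\dots,Q_L$ be subspaces with $\sum_i\dim Q_i\le m\kappa/2$. Then there are a vector $e\in E$, a set $I\subseteq[L]$ with $|I|\le2m$, and linear forms $F_1,\dots,F_{2m}$, all nonzero at $e$, such that each $Q_i$ with $i\notin I$ is annihilated by some $F_r$. This holds over any field.

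As a first use, we recover the order of the centralized bound of [2].

**Lemma 3.** If $\dim\mathbb U\ge K$, then every scheme has $N\ge K+s$ and $N>K\min\{d,s\}/6$.

*Proof.* Consider an execution with no adversaries, no crashes and linearly independent data. By (2), any $N-s$ coded vectors span the data, so $N\ge K+s$.

Apply Lemma 2 to the data, with $Q_n=\mathrm{span}(W_n)$ and $m=\lceil2N/K\rceil\le3N/K$. The product $F_1\cdots F_{2m}$ is nonzero at one data point and vanishes at all but $2m$ of the coded vectors. By (2), $2m>\min\{d,s\}$. ∎

**Definition 4 (rigid set).** Let $u\ge0$ be an integer. A nonempty set $\mathcal Z$ of workers with nonzero vectors is *$u$-rigid* if every linear form is nonzero either at none of the $W_n$, $n\in\mathcal Z$, or at more than $u$ of them, counted with multiplicity.

A $u$-rigid set has more than $u$ members, and a union of $u$-rigid sets is $u$-rigid.

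**Example 1.** Let $t\ge K$ workers apply Lagrange encoding to the same linearly independent data. They form a $(t-K)$-rigid set, because a nonzero polynomial of degree less than $K$ has fewer than $K$ roots.

Now divide these workers into $\beta$ blocks of size at most $u$. Let the $a$-th adversary give a new, linearly independent version to block $a$ only. The coordinate of that version is nonzero exactly on block $a$, so no $u$-rigid subset remains.

Every set without a rigid subset has a similar block structure. For a set $\mathcal S$ of workers, define
$$O_j(\mathcal S)=\{(P(W_n))_{n\in\mathcal S}:P\in\mathcal P_j\}.$$

**Lemma 4.** Suppose that the vectors of $\mathcal S$ are nonzero and that $\mathcal S$ has no $u$-rigid subset. Then $\mathcal S$ can be partitioned into blocks $\mathcal B_1,\dots,\mathcal B_L$ of size at most $u$ such that
$$\sum_{i=1}^L\dim O_j(\mathcal B_i)\le\dim O_{j+1}(\mathcal S)\qquad\text{for every }j\ge0.\tag{3}$$

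*Proof.* If $\mathcal S$ is nonempty, some linear form $h_1$ is nonzero at between $1$ and $u$ of its workers. Let these workers form $\mathcal B_1$, and repeat on the rest. We obtain forms $h_i$ that are nonzero throughout $\mathcal B_i$ and zero on all later blocks.

For each $i$, choose polynomials $P_{i,r}\in\mathcal P_j$ that give a basis of $O_j(\mathcal B_i)$. We claim that the evaluation vectors of the polynomials $h_iP_{i,r}\in\mathcal P_{j+1}$ on $\mathcal S$ are linearly independent. Restricting a vanishing combination to $\mathcal B_L$ shows that its coefficients with $i=L$ are zero. Restricting next to $\mathcal B_{L-1},\dots,\mathcal B_1$ disposes of the others. ∎

The following is the main lemma.

**Lemma 5.** Let $\mathcal S$ be a set of at most $N$ workers, and let $E$ consist of $\kappa\ge1$ linearly independent vectors. Suppose that $E\subseteq\mathrm{cl}_d(\mathcal S\setminus\mathcal D)$ whenever $|\mathcal D|\le\sigma$. Let $m$ and $u\ge0$ be integers with
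$$2+\frac{16N}{d\kappa}\le m\le\frac d{16},\qquad 2mu\le\sigma.$$
Then $\mathcal S$ has a $u$-rigid subset.

*Proof.* Suppose not. Remove from $\mathcal S$ all workers with $W_n=0$. After this removal,
$$E\subseteq\mathrm{cl}_{d-1}(\mathcal S\setminus\mathcal D)\qquad\text{whenever }|\mathcal D|\le\sigma.\tag{4}$$
Indeed, a polynomial violating (4) at $e$ could be multiplied by a linear form that is nonzero at $e$, and the product would violate the hypothesis.

Take the blocks of Lemma 4. Then extend scalars to the algebraic closure of $\mathbb F$. This preserves (3) and, by (1), also (4).

**Step 1: the blocks are nearly independent in some degree.** Put
$$O_j=O_j(\mathcal S),\qquad \tilde O_j=\bigoplus_iO_j(\mathcal B_i)\supseteq O_j,\qquad \Delta_j=\dim\tilde O_j-\dim O_j.$$
By (3), $\Delta_j\le\dim O_{j+1}-\dim O_j$. Let $J=\lceil d/4\rceil-1$. Summing over $J\le j\le2J$ gives a total of at most $N$. We can therefore fix $j$ in this range with
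$$\Delta_j\le4N/d,\qquad 4m\le j+1,\qquad 2j\le d-1.\tag{5}$$

**Step 2: every decoding relation has small total rank.** Let $\Lambda$ be the vector space of all $\lambda=(\lambda_n)_{n\in\mathcal S}$ for which there are scalars $a_e$ with
$$\sum_{n\in\mathcal S}\lambda_nP(W_n)=\sum_{e\in E}a_eP(e)\qquad\text{for all }P\in\mathcal P_{d-1}.$$
For $\lambda\in\Lambda$, consider the bilinear form $(x,y)\mapsto\sum_n\lambda_nx_ny_n$. Since $2j\le d-1$, its value on the evaluation vectors of $P,P'\in\mathcal P_j$ is $\sum_ea_eP(e)P'(e)$. So its rank on $O_j$ is at most $\kappa$.

Passing to $\tilde O_j$ adds $\Delta_j$ rows and $\Delta_j$ columns to its matrix. Its rank on $\tilde O_j$ is thus at most $\kappa+2\Delta_j$, and there it is block diagonal.

For a linear form $F$ and a polynomial $P\in\mathcal P_j$, define
$$M_i^\lambda(F,P)=\sum_{n\in\mathcal B_i}\lambda_nF(W_n)P(W_n).$$
Linear forms belong to $\mathcal P_j$, so the rank of $M_i^\lambda$ is at most that of the $i$-th diagonal block. Hence
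$$\sum_i\operatorname{rank}M_i^\lambda\le\kappa+\frac{8N}{d}\le\frac{m\kappa}2.\tag{6}$$

**Step 3: one generic relation controls all the others.** Choose $\lambda\in\Lambda$ at which every $M_i^\lambda$ attains its maximum rank over $\Lambda$. This is possible because each requirement is ensured by the nonvanishing of a nonzero polynomial on $\Lambda$, and the field is infinite.

Let $\mathcal L_i$ be the left kernel of $M_i^\lambda$, which is a space of linear forms. We claim that
$$M_i^\mu(F,FG)=0\qquad\text{for all }\mu\in\Lambda,\ F\in\mathcal L_i,\ G\in\mathcal P_{j-1}.\tag{7}$$
First, $FG$ lies in the right kernel of $M_i^\lambda$. Indeed, for every linear form $F'$,
$$M_i^\lambda(F',FG)=M_i^\lambda(F,F'G)=0.$$
Let $r=\operatorname{rank}M_i^\lambda$. Choose $r$ linear forms and $r$ polynomials on which $M_i^\lambda$ has the identity matrix, and append $F$ and $FG$ to the two lists. On these lists, $M_i^{\lambda+\tau\mu}$ has determinant
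$$\tau M_i^\mu(F,FG)+\text{terms of higher degree in }\tau.$$
By the maximality of $r$, this determinant is zero for every $\tau$. This proves (7).

**Step 4: a polynomial that cannot be decoded.** Let $Q_i$ be the common zero space of $\mathcal L_i$. Then $\dim Q_i=\operatorname{rank}M_i^\lambda$, and $\mathcal L_i$ consists of all linear forms that vanish on $Q_i$. By (6), Lemma 2 gives $e$, $I$ and $F_1,\dots,F_{2m}$.

The set $\mathcal D=\bigcup_{i\in I}\mathcal B_i$ has at most $2mu\le\sigma$ members. By (1) and (4), there is a vector $\mu\in\Lambda$, zero on $\mathcal D$, with $\sum_n\mu_nP(W_n)=P(e)$ for all $P\in\mathcal P_{d-1}$. Take
$$P=F_1^2F_2^2\cdots F_{2m}^2.$$
By (5), its degree is $4m\le j+1\le d-1$. For each $i\notin I$, we can write $P=F_r^2G$ with $F_r\in\mathcal L_i$ and $G\in\mathcal P_{j-1}$. By (7), block $i$ contributes zero to $\sum_n\mu_nP(W_n)$. The blocks in $I$ also contribute zero. Hence $P(e)=0$, although every $F_r$ is nonzero at $e$. This is a contradiction. ∎

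**Remark 3.** Step 2 imitates the classical inequality that the conductor of a singular curve has colength at most twice the delta invariant [21, Ch. IV]. The blocks play the role of the components of the curve. The determinant argument in Step 3 is due to Flanders [22].

## VIII. Fundamental limit

### A. Converse proof

Let $\varphi=\lfloor s/3\rfloor$, so that $N>3\varphi$. Fix a basis of $\mathbb U$ that includes vectors $e_{k,c}$ for $k\in[K]$ and $c\in\{0,\dots,\beta\}$. Call an admissible input *basic* if all messages of each owner $k$ lie in $\{0,e_{k,0},\dots,e_{k,\beta}\}$, each adversary uses at most two versions, and all honest data are nonzero.

**Lemma 6.** Suppose that, in every execution of a scheme with a basic input and at most $\varphi$ crashes, every set of at least $N-\varphi$ workers that have fixed their vectors has a $u$-rigid subset. Then one call to the scheme solves $\lfloor N/(u+1)\rfloor$-set agreement on $\{0,\dots,\beta\}$ despite $\varphi$ crashes. In a synchronous network, the reduction adds $O(\log N)$ rounds.

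*Proof.* The workers use their proposals to manufacture an input for the scheme.

**Step 1: distribute the proposals among the owners.** Each worker starts with the point mass at its proposal and applies Lemma 1 with $\epsilon=1/(2K)$. Worker $n$ obtains a probability vector $y^n$. It sets
$$t^n_c=y_0^n+\dots+y_c^n,\qquad c_n(k)=\min\{c:t_c^n\ge k/K\}\quad(k\in[K]).$$
The value $c_n(k)$ has positive weight in $y^n$, so some worker proposed it.

Call owner $k$ *split* if two workers obtain different values for it. If $c=c_n(k)<c_{n'}(k)$, then $c<\beta$ and $t_c^{n'}<k/K\le t_c^n$. For fixed $c$, all the numbers $t_c^n$ lie in an interval of length $1/(2K)$, which contains at most one multiple of $1/K$. So at most $\beta$ owners are split.

**Step 2: reduce to two versions.** This step follows crusader agreement [24]. Each worker broadcasts its function $c_n$ and waits for $N-\varphi$ such functions. Worker $n$ sets $X_{k,n}=e_{k,c}$ if all of them take the value $c$ at $k$. Otherwise it sets $X_{k,n}=0$.

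Any two sets of $N-\varphi$ workers intersect, so each owner has at most one nonzero version. An owner that is not split has the same nonzero message everywhere. To a worker that crashes before finishing this step, we assign the input of a worker that finishes it. The result is a basic input whose adversaries are the split owners.

**Step 3: run the scheme and decide.** The workers run the scheme on this input, and then perform a nested collection of the vectors they have fixed. Worker $n$ obtains a set $\mathcal S_n$ of at least $N-\varphi$ workers. Let $\mathcal Z_n$ be the union of all $u$-rigid subsets of $\mathcal S_n$. By hypothesis, $\mathcal Z_n$ is nonempty, and hence $u$-rigid.

Worker $n$ decides on the least $c$ such that some vector of $\mathcal Z_n$ has a nonzero coordinate along some $e_{k,c}$.

**Step 4: count the decisions.** Every coded vector lies in the span of the messages. Thus it involves only vectors $e_{k,c}$ for which $c$ was proposed. Each decision therefore exists and is valid.

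The sets $\mathcal S_n$ form a chain, and so do the sets $\mathcal Z_n$. Suppose that $\mathcal Z\subseteq\mathcal Z'$ lead to different decisions. Then some coordinate form vanishes on $\mathcal Z$ but not on $\mathcal Z'$. By rigidity, $|\mathcal Z'\setminus\mathcal Z|\ge u+1$. The smallest set in the chain also has at least $u+1$ members. There are therefore at most $N/(u+1)$ different decisions.

The bound on synchronous rounds follows from Lemma 1, Fact 3 and $K\le N$. ∎

*Proof of Theorem 2(a).* Let $\rho=N/(dK)$. By Lemma 3, $\rho>1/6$. Set
$$m=2+\lceil32\rho\rceil\le50\rho,\qquad \sigma=s-\varphi\ge2s/3,\qquad u=\lfloor\sigma/(2m)\rfloor.$$
Since $N\le d^2K/800$, we have $16m\le d$.

The honest data of a basic input are $\kappa\ge K/2$ linearly independent vectors. Deleting $\sigma$ workers from a set of at least $N-\varphi$ leaves at least $N-s$. By (2), Lemma 5 applies and gives the hypothesis of Lemma 6. The number of decisions is at most
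$$\frac N{u+1}\le\frac{3mN}s\le\frac{150N^2}{sdK}.$$
We used only the guarantees of the scheme, and not the way its protocol obtains them. ∎

*Proof of Theorem 1(a).* Lemma 3 gives the first two bounds. If $N\le d^2K/800$, then Theorem 2(a) and Fact 1 imply
$$\frac{150N^2}{sdK}\ge\min\{\beta,\varphi\}+1\ge\frac b3.$$
Hence $N\ge\sqrt{bsdK/450}\ge\sqrt{bsdK}/22$. ∎

### B. Achievability proof

We take $N>3s$ and use the tools of Section VI with $\varphi=s$.

**Step 1: reduce to few views.** A *view* is a vector in $\mathbb U^K$ whose $k$-th entry is $X_k$ for every honest $k$. Each worker will obtain a view and an integer *name* for it, such that equal names mean equal views. There are two methods.

- The workers perform a nested collection of their inputs. A worker keeps each entry on which all its collected inputs agree, and puts $0$ in the other entries. The name is the number of entries with disagreement. The sets of such entries form a chain of subsets of $\mathcal A$, so at most $\beta+1$ names occur. Workers with equal names have the same such set, and their collections overlap, so their views are equal.
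- Workers $1,\dots,s+1$ broadcast their inputs. Each worker adopts the first one it receives, and names it by its sender. At most $s+1$ names occur.

Each worker broadcasts its name and view before going on. The view behind any name in use therefore reaches every worker that does not crash.

For Theorem 1(b), we use the better method and put $\ell=b+1$. For Theorem 2(b), we use the first method and then run $\ell$-set agreement on the names. In both cases, the workers end up holding at most $\ell\le K$ different names.

**Step 2: allocate the work.** Divide the owners into $G\le K$ groups of size at most $g=\lceil K/G\rceil$. Fix distinct elements $\omega_k\in\mathbb F$, and distinct elements $\alpha_1,\alpha_2,\ldots\in\mathbb F$. For a group $i$ and a name $z$, let $q_{i,z}$ be the polynomial of least degree whose value at $\omega_k$ is the $k$-th entry of view $z$, for each owner $k$ in the group. Its degree is at most $g-1$. Any $d(g-1)+1$ evaluations of $f\circ q_{i,z}$ thus give $f(X_k)$ for every honest owner in the group.

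It would be wasteful to provide for all $\ell$ views in every group. The next lemma, proved in Appendix B, pays for only $G+\ell$ pairs $(i,z)$.

**Lemma 7.** Let $a\ge2$ and $r\ge0$ be integers, and let $M=2rG+a(G+\ell)$. In $O(\log M)$ rounds, each worker can label some of the *slots* $1,\dots,M$ with pairs $(i,z)$, where $z$ is a name held by some worker, so that the following hold.

1. All workers treat all but at most $G+\ell$ slots identically.
2. For each group $i$, there are $p\ge1$ distinct names $z_1,\dots,z_p$ and reals $r_1,\dots,r_p\ge0$ with sum at least $r$, such that, for each $h\in[p]$, a run of at least $a-2+r_h$ consecutive slots is labeled $(i,z_h)$ by all workers.

**Step 3: the first scheme.** Choose
$$G=\big\lceil\sqrt{\ell dK/s}\,\big\rceil,\qquad r=s+1,\qquad a=d(g-1)+2,\qquad N=\max\{M,3s+1\}.$$
Here $G\le K$ because $\ell\le K$ and $d\le s$. If worker $n$ labels slot $n$ with $(i,z)$, it sets $W_n=q_{i,z}(\alpha_n)$ and uses $(i,z)$ as its tag. All other workers set $W_n=0$.

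Fix a group and consider its runs in Lemma 7. If each run supplied at most $d(g-1)$ results, then at least $\sum_hr_h\ge s+1$ results would be missing. So some tag $(i,z)$ of this group appears on $d(g-1)+1$ results, and its honest owners can decode. Finally,
$$M\le2(s+2)G+2\ell+dK+\frac{\ell dK}G=O\big(s+dK+\sqrt{\ell sdK}\big).$$
This proves Theorem 2(b) and the first alternative in Theorem 1(b).

**Step 4: the second scheme.** We now treat the slots as virtual workers and concatenate two codes, in the manner of [25]. Choose
$$G=\ell=b+1,\qquad r=0,\qquad L=8\ell,\qquad a=2dg+L+2.$$
Then $M=2\ell a=O(dK+b^2)$. The *virtual input* of slot $\nu$ is $q_{i,z}(\alpha_\nu)$ if its label is $(i,z)$, and $0$ if it has no label.

Divide the slots into $L$ classes by their residue modulo $L$. Each class has at most $g'=\lceil M/L\rceil$ slots. Give each class its own team of $d(g'-1)+\lceil4s/L\rceil$ workers.

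A worker computes the virtual inputs of its class according to its own labeling. It applies Lagrange encoding to them, with interpolation points fixed for the class, and uses the list of their labels as its tag. Any $d(g'-1)+1$ results from one team with the same tag reveal $f$ at all the virtual inputs described by that tag.

At most $2\ell=L/4$ classes contain a slot on which workers disagree. At most $L/4$ teams lose $\lceil4s/L\rceil$ or more results. So at least $L/2$ classes are labeled identically by all workers and can be decoded.

Every group has a run of at least $2dg+L$ consecutive slots with a common label. The number of slots of this run that lie in those classes is at least
$$\frac L2\Big\lfloor\frac{2dg+L}L\Big\rfloor\ge dg\ge d(g-1)+1.$$
The honest owners of the group can therefore decode.

The total number of workers satisfies
$$\max\{M,4s\}\le N\le4s+dM+L=4s+O(d^2K+db^2).\tag{8}$$
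In both schemes, $N$ distinct field elements suffice, and idle workers can be added freely. This completes the proof of Theorem 1. ∎

## Appendix A: Proof of Lemma 2

We use the following inequality of Talagrand [20, Theorem 3.1.1]. Let $x$ have a product distribution, and let $\mathcal E$ be an event of positive probability. Let $D(x)$ be the minimum, over $y,y'\in\mathcal E$, of the number of coordinates $i$ with $x_i\notin\{y_i,y_i'\}$. Then
$$\mathbb E\,2^{D(x)}\le\Pr(\mathcal E)^{-2}.$$

Let $R\subseteq[L]$ contain each index independently with probability $1/m$, and write $Q_R=\sum_{i\in R}Q_i$. As in the sampling argument of Katz and Trevisan [23],
$$\mathbb E\,|E\cap Q_R|\le\mathbb E\dim Q_R\le\kappa/2.$$
So for some $e\in E$, the event $\mathcal E=\{R:e\notin Q_R\}$ has probability at least $1/2$.

Identify sets with their indicator vectors. Talagrand's inequality and Jensen's inequality give $\mathbb E\,D(R)\le2$. By the definition of $D$, two members of $\mathcal E$ cover all but at most $D(R)$ elements of $R$.

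Now color $[L]$ independently and uniformly with $m$ colors. Each color class is distributed like $R$. Hence, for some coloring, the values of $D$ on the classes sum to at most $2m$. This gives $2m$ members of $\mathcal E$ that cover $[L]$ outside a set $I$ of size at most $2m$. For each such member $R'$, choose a linear form that vanishes on $Q_{R'}$ and not at $e$. ∎

## Appendix B: Proof of Lemma 7

**Step 1: the labeling.** The workers apply Lemma 1 to the point masses at their names. All resulting vectors are supported on the same set of at most $\ell$ names.

A worker with vector $y$ cuts $[0,1]$ into consecutive intervals $I_z$ of lengths $y_z$, in increasing order of $z$. It then sets
$$\pi_{i,z}=G\cdot\operatorname{length}\Big(I_z\cap\big[\tfrac{i-1}G,\tfrac iG\big]\Big),\qquad w_{i,z}=2r\pi_{i,z}+a\min\{1,2\ell\pi_{i,z}\}.$$
For each $i$, we have $\sum_z\pi_{i,z}=1$. The two partitions of $[0,1]$ have a common refinement with fewer than $G+\ell$ parts. So fewer than $G+\ell$ of the $\pi_{i,z}$ are nonzero, and $\sum_{i,z}w_{i,z}\le M$.

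Starting from $0$, the worker lays out consecutive half-open intervals $J_{i,z}$ of lengths $w_{i,z}$, in lexicographic order. It labels slot $\nu$ with $(i,z)$ if $\nu\in J_{i,z}$.

**Step 2: few slots are disputed.** Between two workers, each $\pi_{i,z}$ differs by at most $2G\epsilon$. Each $w_{i,z}$ thus differs by at most $4G(r+a\ell)\epsilon$. Corresponding endpoints of the intervals $J_{i,z}$ differ by at most $4G^2\ell(r+a\ell)\epsilon$. We choose $\epsilon$ to make this quantity $1/4$, which takes $O(\log M)$ rounds.

Fix one worker that does not crash as a reference. Its intervals have fewer than $G+\ell$ distinct positive endpoints. Each endpoint is at distance less than $1/2$ from at most one slot. Every other slot lies on the same side of every endpoint for all workers. This proves the first claim.

**Step 3: the runs.** Fix a group $i$. Let $z_1,\dots,z_p$ be the names with $\pi_{i,z}\ge1/(2\ell)$ at the reference worker. These names carry total weight at least $1/2$. The numbers $r_h=2r\pi_{i,z_h}$ therefore sum to at least $r$.

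The reference interval $J_{i,z_h}$ has length $a+r_h$. It contains at least $a-2+r_h$ consecutive integers at distance at least $1/2$ from both of its ends. All workers label these slots $(i,z_h)$. This proves the second claim. ∎

## Appendix C: Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Put $\kappa=K-\beta\ge2$, $u=(d-1)(\kappa-1)+1$ and $\varphi=\lfloor s/3\rfloor$. Consider a basic input, and choose $\kappa$ honest owners. The coordinates of $W_n$ along their data are the numbers $L_k(\alpha_n)$. Up to nonzero row and column factors, these form a Cauchy matrix. So any $\kappa$ or fewer coded vectors are linearly independent.

Suppose that a set $\mathcal S$ of at least $N-\varphi$ workers that have fixed their vectors has no $u$-rigid subset. Take the blocks of Lemma 4. Given a member of a block, divide the other members into $d-1$ parts of size at most $\kappa-1$. Each part is annihilated by a linear form that is nonzero at the given member. Multiplying these forms shows that $\dim O_{d-1}(\mathcal B_i)=|\mathcal B_i|$.

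By (3), $\dim O_d(\mathcal S)=|\mathcal S|$. The coefficients in (1) for an honest data point are therefore unique in degree $d$, and they are not all zero. Deleting one worker with a nonzero coefficient contradicts (2), because $s-\varphi\ge1$. So the hypothesis of Lemma 6 holds, and Fact 1 gives the stated lower bound. Together with $N>s$, it is $\Omega(s+bdK)$.

For achievability, obtain at most $b+1$ views as in Section VIII-B. Each worker applies Lagrange encoding to its view and uses its name as the tag. By the pigeonhole argument of [1],
$$N=\max\{3s+1,\ s+(b+1)d(K-1)+1\}\tag{9}$$
workers suffice. ∎

*Proof of Corollary 1.* If $s<d$, Lemma 3 gives $N>Ks/6\ge K\delta N/6\ge N$, which is impossible. So $s\ge d$ and $N>dK/6$. It follows that $s\ge\delta K/6\ge\delta\beta/3$, and hence $b\ge\delta\beta/3$.

Theorem 1(a) now gives either $N\ge d^2K/800$ or
$$N^2\ge\frac{bsdK}{484}\ge\frac{\delta^2\beta NdK}{1452}.$$
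This proves the lower bound. For the upper bound, take $N=5s$ with $s$ a large enough constant multiple of $dK\min\{\beta,d\}$. Use (9) if $\beta\le d$, and (8) otherwise. ∎

*Proof of Corollary 2.* Let $\ell=\lfloor150N^2/(sdK)\rfloor\le\beta$ and $\varphi=\lfloor s/3\rfloor$. Lemma 3 gives $\ell\ge1$ and $N\ge K+s\ge\varphi+\ell+1$. The proof of Theorem 2(a) yields $\ell$-set agreement in $R+O(\log N)$ synchronous rounds. By Fact 2,
$$R+O(\log N)\ge\lfloor\varphi/\ell\rfloor+1\ge\frac s{3\ell}\ge\frac{s^2dK}{450N^2}.\qquad∎$$

## References

[1] N. Abadi Khooshemehr and M. A. Maddah-Ali, "Vers: Fully distributed coded computing system with distributed encoding," arXiv:2304.05691, 2023.

[2] Q. Yu, S. Li, N. Raviv, S. M. Mousavi Kalan, M. Soltanolkotabi, and S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security and privacy," *AISTATS*, 2019.

[3] S. Li, M. Yu, C.-S. Yang, S. Avestimehr, S. Kannan, and P. Viswanath, "PolyShard: Coded sharding achieves linearly scaling efficiency and security simultaneously," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

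[4] N. Abadi Khooshemehr and M. A. Maddah-Ali, "The discrepancy attack on Polyshard-ed blockchains," *ISIT*, 2021.

[5] N. Abadi Khooshemehr and M. A. Maddah-Ali, "Fundamental limits of distributed encoding," arXiv:2004.00811, 2020.

[6] S. Li, S. Sahraei, M. Yu, S. Avestimehr, S. Kannan, and P. Viswanath, "Coded state machine: Scaling state machine execution under Byzantine faults," arXiv:1906.10817, 2019.

[7] M. Rudow, K. V. Rashmi, and V. Guruswami, "A locality-based approach for coded computation," arXiv:2002.02440, 2020.

[8] A. Spiegelman, Y. Cassuto, G. Chockler, and I. Keidar, "Space bounds for reliable storage: Fundamental limits of coding," *PODC*, 2016.

[9] V. R. Cadambe, Z. Wang, and N. Lynch, "Information-theoretic lower bounds on the storage cost of shared memory emulation," *PODC*, 2016.

[10] M. Fischer, N. Lynch, and M. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, 1985.

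[11] S. Chaudhuri, "More choices allow more faults: Set consensus problems in totally asynchronous systems," *Inf. Comput.*, vol. 105, 1993.

[12] E. Borowsky and E. Gafni, "Generalized FLP impossibility result for $t$-resilient asynchronous computations," *STOC*, 1993.

[13] M. Herlihy and N. Shavit, "The topological structure of asynchronous computability," *J. ACM*, vol. 46, 1999.

[14] M. Saks and F. Zaharoglou, "Wait-free $k$-set agreement is impossible: The topology of public knowledge," *SIAM J. Comput.*, vol. 29, 2000.

[15] S. Chaudhuri, M. Herlihy, N. Lynch, and M. Tuttle, "Tight bounds for $k$-set agreement," *J. ACM*, vol. 47, 2000.

[16] H. Attiya, M. Herlihy, and O. Rachman, "Atomic snapshots using lattice agreement," *Distrib. Comput.*, vol. 8, 1995.

[17] J. Faleiro, S. Rajamani, K. Rajan, G. Ramalingam, and K. Vaswani, "Generalized lattice agreement," *PODC*, 2012.

[18] X. Zheng, C. Hu, and V. K. Garg, "Lattice agreement in message passing systems," *DISC*, 2018.

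[19] D. Dolev, N. Lynch, S. Pinter, E. Stark, and W. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

[20] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, pp. 73–205, 1995.

[21] J.-P. Serre, *Algebraic Groups and Class Fields*. Springer, 1988.

[22] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[23] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *STOC*, 2000.

[24] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[25] G. D. Forney, *Concatenated Codes*. MIT Press, 1966.

[26] M. Ben-Or, "Another advantage of free choice: Completely asynchronous agreement protocols," *PODC*, 1983.
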